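# Distilling Spatial Effect Maps from Learned Scores with Few Denoiser Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatial effect maps of a conditional diffusion model are linear summaries of its conditional means. Estimating them by generating and averaging images has a cost that grows as the inverse square of the target error. We ask how many evaluations of the learned denoiser are needed when any algorithm is allowed. We assume that the noise-prediction error is at most $\varepsilon$ in $L^2$ at every noise level, and that the image law on $\mathbb R^d$ is sub-Gaussian with a known proxy $\Sigma$ and a mean of norm at most $\|\Sigma\|_{\rm op}^{1/2}$. A nonadaptive rule with $O(\log(1/\varepsilon))$ evaluations, which generates no image, estimates the mean with error $O(\varepsilon\|\Sigma\|_F^{1/2}\log^{3/2}(1/\varepsilon))$ in every dimension. Conversely, every adaptive method with $T$ evaluations has worst-case error of order at least $\min\{\varepsilon\|\Sigma\|_F^{1/2}T^{-1/4},\|\Sigma\|_{\rm op}^{1/2}/T\}$, and no method goes below $\varepsilon\|\Sigma\|_{\rm op}^{1/2}$. A second estimator reaches this floor within a factor $O(\log(d/\varepsilon))$, using a number of evaluations polynomial in $d$ and $\log(1/\varepsilon)$. For $\Sigma=I_d$ and $\varepsilon=d^{-b}$ with fixed $b\ge1$, error $\varepsilon d^\alpha$ therefore takes $O(\log d)$ evaluations if $\alpha>1/4$, takes $d^{\Theta(1)}$ evaluations if $0<\alpha<1/4$, and is unattainable if $\alpha<0$.

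## 1 Introduction

Image-response regression describes how an image changes with a covariate through a coefficient map defined at every pixel. Lee and Park (2026) proposed to obtain such maps from a conditional generator, by projecting its conditional mean onto a linear student. Their finite-query theory covers sample access. With $K$ generated images at each of $M$ covariate values, the Monte Carlo error is of order $(MK)^{-1/2}$. For a diffusion teacher, each image costs many network evaluations.

Their best CelebA result came from a much cheaper procedure, which evaluates the denoiser once at a low noise level and applies Tweedie's formula (Efron, 2011). As they point out, this query need not identify the conditional mean. This leaves open whether score access can replace sampling, and at what accuracy and cost.

The difficulty comes from the error of a learned score. An exact denoiser returns the mean as the noise level $\sigma$ tends to infinity. A network trained to predict noise with error $\varepsilon$, however, gives a denoiser with error $\varepsilon\sigma$. At low noise the error is small, but it is controlled only on typical noised images, and producing these is the sampling problem. Sampling can require $\widetilde\Omega(\sqrt d)$ evaluations for a single image (Xun and Price, 2026).

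We study the minimax error of mean estimation from $T$ evaluations of such a denoiser. The image law is sub-Gaussian with a known proxy $\Sigma$ and is approximately centered, as specified in Section 3.

First, we give an estimator that evaluates the denoiser along one random line and interpolates to infinite noise. With $O(\log(1/\varepsilon))$ evaluations, its error is $\varepsilon\|\Sigma\|_F^{1/2}$ up to a logarithmic factor. Applied at each query covariate, it removes the Monte Carlo term from effect-map estimation.

Second, we show that the Frobenius norm is the correct scale for every $\Sigma$. When $\varepsilon$ is small enough, $T$ adaptive evaluations can improve on $\varepsilon\|\Sigma\|_F^{1/2}$ by at most a factor of order $T^{1/4}$. An unlimited budget cannot improve on $\varepsilon\|\Sigma\|_{\rm op}^{1/2}$.

Third, we reach this last limit, up to a logarithm, with a budget polynomial in $d$ and $\log(1/\varepsilon)$. At a fixed resolution, the best accuracy permitted by the score thus has polylogarithmic cost in $1/\varepsilon$, whereas independent images have a cost of order $\varepsilon^{-2}$, up to logarithms. To our knowledge, none of the three bounds was previously known.

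Sections 2 and 3 give the notation and the oracle model. Section 4 describes the estimators, and Section 5 states the results. The appendices contain related work, limitations, and all proofs.

## 2 Notation

An image is a vector in $\mathbb R^d$, and $|\cdot|$ is the Euclidean norm. For a random vector $V$, put $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. The eigenvalues of a nonzero positive semidefinite matrix $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, so that $\|\Sigma\|_{\rm op}=\lambda_1$ and $\|\Sigma\|_F^2=\sum_i\lambda_i^2$. The vector $\zeta\sim N(0,I_d)$ is independent of everything else. The letters $C$ and $c$ stand for positive absolute constants that can differ between occurrences. Throughout, $0<\varepsilon\le1/e$.

## 3 Problem setup

### 3.1 Effect maps

Let $P^x$ be the image law at covariate $x\in\mathbb R^p$, with mean $\mu(x)$. For a design distribution $\nu$ and $z(x)=(1,x^\top)^\top$, the mean-distillation target of Lee and Park (2026) is

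$$\beta^\star=\{\mathbb E_\nu z(X)z(X)^\top\}^{-1}\mathbb E_\nu\{z(X)\mu(X)^\top\}.$$

Its rows are the intercept map and the effect maps. For a binary covariate, the effect map is $\mu(1)-\mu(0)$. The basic task is therefore to estimate the mean $\mu$ of one law $P$, and we suppress $x$ except in Corollary 1.

### 3.2 Score access

For $Y\sim P$, let $P_\sigma$ be the law of $Y+\sigma\zeta$, with density $p_\sigma$. The exact denoiser is

$$D_\sigma(y)=\mathbb E(Y\mid Y+\sigma\zeta=y)=y+\sigma^2\nabla\log p_\sigma(y).$$

One evaluation returns $\widehat D_\sigma(y)$ at a chosen pair $(\sigma,y)$, where $\widehat D$ is a fixed, jointly measurable function.

**Assumption 1.** For every $\sigma>0$, $\mathbb E_{y\sim P_\sigma}|\widehat D_\sigma(y)-D_\sigma(y)|^2\le\varepsilon^2\sigma^2$.

Equivalently, the excess noise-prediction loss of Ho et al. (2020) is at most $\varepsilon^2$ at each level. We assume no smoothness of $\widehat D$ and no consistency between levels. The error is measured against the data law, so our bounds include the teacher bias.

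Let $\mathcal P(\Sigma)$ be the class of laws with $|\mu|^2\le\lambda_1$ and

$$\mathbb E\exp\langle h,Y-\mu\rangle\le\exp(h^\top\Sigma h/2)\qquad\text{for all }h\in\mathbb R^d.$$

This class contains multimodal and singular laws.

**Definition 1.** The risk $\mathcal R(T,\varepsilon,\Sigma)$ is the infimum of $\sup\|\widehat\mu-\mu\|_2$ over randomized adaptive algorithms that know $(\varepsilon,\Sigma)$ and use at most $T$ evaluations. The supremum is over $P\in\mathcal P(\Sigma)$ and all $\widehat D$ satisfying Assumption 1.

Our first estimator needs only the following condition.

**Definition 2.** A number $s>0$ is an *overlap scale* of $P$ at $y_0$ if $P$ has moments of all orders and two independent draws satisfy $\mathbb E\exp\{|\langle Y-y_0,Y'-y_0\rangle|/s^2\}\le2$.

**Proposition 1.** *If $|Y-y_0|\le R$ almost surely, then $5R/4$ is an overlap scale at $y_0$. If $P$ is sub-Gaussian with proxy $\Sigma$, then $C(\|\Sigma\|_F^{1/2}+|\mu-y_0|)$ is an overlap scale at $y_0$.*

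## 4 Distillation from score access

### 4.1 Interpolation to infinite noise

For an even integer $k\ge2$, define the Chebyshev nodes and their interpolation weights at zero:

$$u_j=\cos\frac{(2j-1)\pi}{2k},\qquad w_j=\frac{(-1)^{k/2+j}\sqrt{1-u_j^2}}{k\,u_j},\qquad j=1,\dots,k.$$

Choose a base level $\sigma_0$, draw one vector $\zeta$, and put $\sigma_j=\sigma_0/|u_j|$. The estimator is

$$\widehat\mu=\text{the projection of }\ \sum_{j=1}^k w_j\widehat D_{\sigma_j}\Big(y_0+\frac{\sigma_0}{u_j}\zeta\Big)\ \text{ onto }\{y:|y-y_0|\le s\}.\tag{1}$$

All $k$ evaluations can be made in one batch. Along this line, the exact denoiser is with high probability an analytic function of the signed inverse noise level, and its value at zero is $\mu$. Interpolation cancels the fluctuation due to $\zeta$ without averaging over seeds.

### 4.2 Correction across noise levels

The estimator (1) inherits the bias of the network at high noise. Our second estimator measures how this bias changes between high and low noise. The exact denoiser solves a parabolic equation. We smooth the learned denoiser and integrate its residual in that equation along sampled trajectories.

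The construction in Appendix C.6 gives unbiased estimates of this residual, with standard deviation at most $\varepsilon$ times a polynomial in $d$ and $\log(1/\varepsilon)$. Polynomially many trajectories then suffice, however small $\varepsilon$ is.

## 5 Finite-query theory

### 5.1 Logarithmic budgets

**Theorem 1.** *Suppose that Assumption 1 holds and that $s$ is an overlap scale of $P$ at $y_0$. Let $\rho\ge2$, $q\ge2$, and $\sigma_0=8\rho\sqrt q\,s$. Then (1) satisfies*

$$\|\widehat\mu-\mu\|_2\le s\{12k\rho\sqrt q\,\varepsilon+4\rho^{-k}+2e^{-q/2}\}.\tag{2}$$

*For $k=2\lceil\log(1/\varepsilon)\rceil$, $\rho=2$, and $q=2\log(1/\varepsilon)$, the error is at most $C\varepsilon s\log^{3/2}(1/\varepsilon)$. In particular,*

$$\mathcal R\big(2\lceil\log(1/\varepsilon)\rceil,\varepsilon,\Sigma\big)\le C\varepsilon\|\Sigma\|_F^{1/2}\log^{3/2}(1/\varepsilon).$$

To estimate effect maps, draw $X_1,\dots,X_M$ independently from $\nu$, and apply (1) with these parameters at each of them. Let $\widehat\beta$ be the least-squares fit to the estimated means. Let $\beta_M$ be the fit to the exact means, and put $\Gamma_M=M^{-1}\sum_m z(X_m)z(X_m)^\top$.

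**Corollary 1.** *Suppose that every $P^x$ has overlap scale $s$ at a known center, and that Assumption 1 holds on average over $X\sim\nu$. For every $\kappa>0$,*

$$\mathbb E\big[\|\widehat\beta-\beta_M\|_F^2\,1\{\lambda_{\min}(\Gamma_M)\ge\kappa\}\big]\le C\kappa^{-1}\varepsilon^2s^2\log^3(1/\varepsilon).$$

The remaining difference $\beta_M-\beta^\star$ is the query-design error studied by Lee and Park (2026). This single bound replaces their teacher-bias and Monte Carlo terms, at a cost of $O(\log(1/\varepsilon))$ evaluations per covariate.

### 5.2 Lower bounds

**Theorem 2.** *For every $\Sigma$ and every $T\ge1$,*

$$\mathcal R(T,\varepsilon,\Sigma)\ge\varepsilon\sqrt{\lambda_1},\tag{3}$$

$$\mathcal R(T,\varepsilon,\Sigma)\ge c\min\Big\{\frac{\varepsilon\|\Sigma\|_F^{1/2}}{T^{1/4}},\ \frac{\sqrt{\lambda_1}}{T}\Big\}.\tag{4}$$

When $\varepsilon\|\Sigma\|_F^{1/2}\le\sqrt{\lambda_1}\,T^{-3/4}$, the first term in (4) is the smaller one. In that range, Theorem 1 is optimal up to logarithms among all methods with polylogarithmic budgets.

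If $\|\Sigma\|_F=O(\lambda_1)$, then (3) shows that Theorem 1 is optimal up to logarithms even among methods with unlimited budgets. This covers spectra with $\lambda_i\le\lambda_1i^{-a}$ for a fixed $a>1/2$, at every resolution.

Taking a binary covariate with $P^0$ known transfers both lower bounds to effect maps.

### 5.3 Reaching the accuracy floor

**Theorem 3.** *There is an absolute constant $C$ such that, for every $d$, every $\Sigma$, and every $T\ge\{2d\log(1/\varepsilon)\}^C$,*

$$\mathcal R(T,\varepsilon,\Sigma)\le C\varepsilon\sqrt{\lambda_1}\log(d/\varepsilon).$$

The three theorems locate two thresholds in the isotropic case.

**Corollary 2.** *Let $\Sigma=I_d$ and $\varepsilon=d^{-b}$, with $b\ge1$ and $\alpha$ fixed. For all sufficiently large $d$, the number of evaluations needed for error $\varepsilon d^\alpha$ is as follows.*

| Target exponent | Number of evaluations |
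|---|---|
| $\alpha>1/4$ | at most $2\lceil b\log d\rceil$ |
| $0<\alpha<1/4$ | between $c\,d^{1-4\alpha}$ and $d^C$, with $C$ independent of $b$ and $\alpha$ |
| $\alpha<0$ | no finite number suffices |

For comparison, the Gaussian location model shows that a method seeing only independent images needs order $d/\delta^2$ of them for a small error $\delta$.

## A Additional related work

**Query complexity of diffusion models.** Chen et al. (2023) and Benton et al. (2024) analyze sampling with $L^2$-accurate scores, and Lemma 4 uses their Girsanov argument. Lower bounds and sharper rates appear in Xun and Price (2026), arXiv:2612.27482, and arXiv:2612.31494. Gatmiry et al. (2026) use polynomial approximation of scores for high-accuracy sampling. These works count the evaluations needed to produce an image. Averaging the resulting images still incurs the Monte Carlo rate.

**Variance reduction.** Multilevel methods (Haji-Ali et al., 2025) and importance or stratified sampling (Bettencourt et al., 2026) reduce the cost of averaging over diffusion models. Theorem 3 builds on martingale control variates (Newton, 1994) and the zero-variance principle (Assaraf and Caffarel, 1999). The equation satisfied by the denoiser has been used as a training penalty by Lai et al. (2023) and Daras et al. (2023). Here we must estimate its residual without bias for a network that is only measurable. For this we use a randomized rule that is exact on polynomials, in the spirit of Haber (1969).

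**Other ingredients.** Extrapolation in a noise level is familiar from Cook and Stefanski (1994). The overlap formula in Appendix C.3 is the standard Hermite expansion of a Gaussian likelihood ratio (Kunisky et al., 2019). Theorem 2 reduces mean estimation to trace estimation (Meyer et al., 2021) and uses the Gaussian conditioning argument of Simchowitz et al. (2018). The last step of Theorem 3 uses directional truncated means, as in Lugosi and Mendelson (2021).

## B Limitations

The thresholds refer to the noise-prediction error in Assumption 1. A network that is more accurate at high noise can do better, as (5) shows. Theorem 1 needs a known overlap scale and noise levels up to order $s\log^{3/2}(1/\varepsilon)$, which may exceed the range on which a network was trained.

We do not determine the exact exponent in the middle row of Corollary 2, or the optimal logarithmic factors. The exponent in Theorem 3 is large. That theorem counts evaluations, and its second case is not computationally efficient as written. All results concern means, and we report no experiments.

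## C Proofs

### C.1 An interpolation lemma

**Lemma 1.** *We have $|u_j|\ge1/k$, $\sum_j|w_j|/|u_j|\le k$, and $\sum_j|w_j|\le2+\log k$. If $h$ is a vector-valued function holomorphic on $|z|<\rho$ and continuous on its closure, where $\rho\ge2$, then*

$$\Big|\sum_jw_jh(u_j)-h(0)\Big|\le\rho^{-k}\sup_{|z|=\rho}|h(z)|.$$

*Proof.* The nodes are the zeros of the Chebyshev polynomial $T_k$, and $w_j=-T_k(0)/\{u_jT_k'(u_j)\}$. Differentiating $T_k'/T_k$ at zero gives

$$\sum_ju_j^{-2}=-T_k''(0)/T_k(0)=k^2.$$

Together with $|w_j|\le1/(k|u_j|)$, this proves the first two bounds. The $i$th smallest positive node is at least $(2i-1)/k$, which proves the third.

By the residue theorem,

$$h(0)-\sum_jw_jh(u_j)=\frac1{2\pi i}\oint_{|z|=\rho}\frac{T_k(0)h(z)}{zT_k(z)}\,dz.$$

Pairing opposite nodes gives $|T_k(z)|\ge2^{k-1}(\rho^2-1)^{k/2}\ge\rho^k$ on the contour, and $|T_k(0)|=1$. ∎

### C.2 Proof of Proposition 1

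The first claim follows from $e^{16/25}<2$.

For the second, take $y_0=0$ and let $G,G'$ be independent draws from $N(\mu,\Sigma)$. Applying the sub-Gaussian inequality conditionally twice gives $\mathbb Ee^{a\langle Y,Y'\rangle}\le\mathbb Ee^{a\langle G,G'\rangle}$ for real $a$. With $g=G-\mu$ and $g'=G'-\mu$,

$$\langle G,G'\rangle=|\mu|^2+\langle\mu,g+g'\rangle+\langle g,g'\rangle,\qquad\mathbb Ee^{a\langle g,g'\rangle}=\prod_i(1-a^2\lambda_i^2)^{-1/2}.$$

Cauchy–Schwarz then gives $\mathbb Ee^{\pm a\langle G,G'\rangle}\le C$ for $a^{-1}=4(\|\Sigma\|_F+|\mu|^2)$. Hence $\mathbb Ee^{a|\langle Y,Y'\rangle|}\le2C$. By Jensen's inequality, dividing $a$ by an absolute constant reduces this bound to $2$. ∎

### C.3 Proof of Theorem 1

Put $X=(Y-y_0)/s$, and let $X'$ be an independent copy. Definition 2 gives $\mathbb E|\langle X,X'\rangle|^n\le n!$ for all $n$. In particular, $|\mu-y_0|\le s$.

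For real $z$, define functions of $\zeta$ by

$$L(z)=\mathbb E_Xe^{z\langle\zeta,X\rangle-z^2|X|^2/2},\qquad N(z)=\mathbb E_XXe^{z\langle\zeta,X\rangle-z^2|X|^2/2}.$$

Let $r=1/(8\sqrt q)$ and $z_j=ru_j/\rho$. The $j$th query point $y_j$ has law $N(y_0,\sigma_j^2I_d)$. Direct substitution gives

$$D_{\sigma_j}(y_j)=y_0+s\frac{N(z_j)}{L(z_j)},\qquad\frac{dP_{\sigma_j}}{dN(y_0,\sigma_j^2I_d)}(y_j)=L(z_j).$$

For $|z|\le r$, both $L(z)$ and $N(z)$ are square integrable. Their Hermite expansions are $\sum_nz^nL_n$ and $\sum_nz^nN_n$, where $L_n$ and $N_n$ belong to the $n$th Gaussian chaos. We have $L_0=1$, $N_0=\mathbb EX$, and

$$\|L_n\|_2^2=\frac{\mathbb E\langle X,X'\rangle^n}{n!}\le1,\qquad\|N_n\|_2^2=\frac{\mathbb E\langle X,X'\rangle^{n+1}}{n!}\le n+1.$$

Hypercontractivity gives $\|L_n\|_q\le(q-1)^{n/2}\|L_n\|_2$ (Janson, 1997, Chapter 5). Therefore

$$S_L=\sum_{n\ge1}r^n|L_n|,\qquad S_N=\sum_{n\ge0}r^n|N_n|$$

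satisfy $\|S_L\|_q\le1/7$ and $\|S_N\|_2\le2$. The event $\Omega=\{S_L\le1/2\}$ has probability at least $1-(2/7)^q\ge1-e^{-q}$.

On $\Omega$, the ratio of the two power series is holomorphic on the complex disc of radius $r$ and is bounded by $2S_N$. Almost surely, it equals $N(z_j)/L(z_j)$ at every node. Lemma 1 yields

$$\Big\|1_\Omega\Big\{\sum_jw_jD_{\sigma_j}(y_j)-\mu\Big\}\Big\|_2\le4s\rho^{-k}.$$

Let $\varepsilon_j\sigma_j$ be the $L^2(P_{\sigma_j})$ norm of $\widehat D_{\sigma_j}-D_{\sigma_j}$. Because $L(z_j)\ge1/2$ on $\Omega$, a change of measure gives

$$\|1_\Omega(\widehat D_{\sigma_j}-D_{\sigma_j})(y_j)\|_2\le\sqrt2\,\varepsilon_j\sigma_j.$$

The projection in (1) cannot increase the error, and it limits the error outside $\Omega$ to $2s$. Thus

$$\|\widehat\mu-\mu\|_2\le\sqrt2\,\sigma_0\sum_j\frac{|w_j|}{|u_j|}\varepsilon_j+4s\rho^{-k}+2se^{-q/2}.\tag{5}$$

Assumption 1 and Lemma 1 give (2). The remaining claims follow by substitution and Proposition 1. ∎

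### C.4 Proof of Corollary 1

Apply (5) conditionally on $X_m$ and take the $L^2(\nu)$ norm. The levels $\sigma_j$ do not depend on $X_m$. Hence the error $e_m=\widehat\mu(X_m)-\mu(X_m)$ satisfies $\|e_m\|_2\le C\varepsilon s\log^{3/2}(1/\varepsilon)$.

Least squares is an orthogonal projection, so

$$\lambda_{\min}(\Gamma_M)\|\widehat\beta-\beta_M\|_F^2\le M^{-1}\sum_m|e_m|^2.$$

Taking expectations gives the claim. ∎

### C.5 Proof of Theorem 2

Rescaling images and noise levels together leaves $\varepsilon$ unchanged. We may therefore assume that $\Sigma$ is diagonal with $\lambda_1=1$.

Consider the two laws whose first coordinates are $N(0,1)$ and $N(2\varepsilon,1)$, with all other coordinates zero. Their denoisers differ by $2\varepsilon\sigma^2/(1+\sigma^2)\le\varepsilon\sigma$. One oracle is valid for both, and (3) follows.

For (4), put $m=2T$. If $\|\Sigma\|_F^2\le17m$, the claim follows from (3). Otherwise, put $\kappa_j=\lambda_{1+jm}$ for the indices $j\ge1$ with $1+jm\le d$. Monotonicity of the eigenvalues gives

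$$s^4:=\sum_j\kappa_j^2\ge\frac{\|\Sigma\|_F^2-m}{m}\ge\max\Big\{16,\frac{\|\Sigma\|_F^2}{2m}\Big\}.\tag{6}$$

Form $m$ blocks of coordinates, taking $1+(j-1)m+i$ as the $j$th coordinate of block $i$. The eigenvalue of that coordinate is at least $\kappa_j$.

**The hard laws.** Let $\delta=c_0\min\{\varepsilon s,1/m\}$ for a small absolute constant $c_0$. Let $A$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent centered Gaussians. Their variances are $2\delta^2/m$ on the diagonal and $\delta^2/m$ off it. With probability at least $0.99$,

$$\|A\|_{\rm op}\le C\delta,\qquad|\operatorname{tr}A|\le C\delta,\qquad\sum_iA_{ii}^2\le C\delta^2.\tag{7}$$

Fix such a matrix, and choose $c_0$ so that $m\|A\|_{\rm op}\le1/2$.

Draw $b$ uniformly from $\{\pm1\}^m$. Given $b$, generate the following independently:

- Block $i$ has law $N(0,\operatorname{diag}\kappa)$ if $b_i=1$, and is zero otherwise.
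- The first coordinate $Y_1\in\{\pm1\}$ has conditional mean $b^\top Ab$.

All unused coordinates are zero. Conditioning on $b$ and applying Hoeffding's lemma to $Y_1$ shows that this law belongs to $\mathcal P(\Sigma)$. Its mean is $(\operatorname{tr}A,0,\dots,0)$.

**The oracle.** At level $\sigma$, let $q_+$ and $q_-$ be the two noised densities of a block. Let $\pi_i=(q_+-q_-)/(q_++q_-)$, evaluated at block $i$ of $y$, and put $\chi=\tanh(y_1/\sigma^2)$. If $p^0_\sigma$ denotes the product density obtained for $A=0$, then

$$p_\sigma=p^0_\sigma\{1+\chi(G+\Delta)\},\qquad G=\pi^\top A\pi,\qquad\Delta=\sum_iA_{ii}(1-\pi_i^2).$$

Both $|G|$ and $|G+\Delta|$ are at most $1/2$. Define the oracle by omitting $\Delta$:

$$\widehat D_\sigma(y)=y+\sigma^2\nabla\log\{p^0_\sigma(1+\chi G)\}.\tag{8}$$

The reply depends on $A$ only through the vector $A\pi$, and $\pi$ is determined by the query.

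**Accuracy of the oracle.** Write $\mathbb E_0$ for expectation under $p_\sigma^0$. Under this law, the $\pi_i$ are independent, identically distributed, centered, and independent of $\chi$. Put

$$B=\int\sqrt{q_+q_-}=\prod_j\Big\{1+\frac{\kappa_j^2}{4\sigma^2(\sigma^2+\kappa_j)}\Big\}^{-1/4},\qquad H=\sum_j\frac{\kappa_j^2}{(\sigma^2+\kappa_j)^2}.$$

Each factor in braces equals $\{1-\kappa_j^2/(\kappa_j+2\sigma^2)^2\}^{-1}$, so $B\le e^{-H/16}$.

Also, $\kappa_j\le s^2/4$ by (6). For $\sigma\le s$, we have $4\sigma^2(\sigma^2+\kappa_j)\le5\sigma^2s^2$. Concavity of the logarithm on $0\le\kappa_j^2\le s^4/16$ then gives $B\le\{1+s^2/(80\sigma^2)\}^{-4}$. Apply each of the two bounds to one factor $\sqrt B$, and use only the first when $\sigma>s$. This gives

$$B(1+H)\le C\sigma^2/s^2\qquad\text{for all }\sigma>0.\tag{9}$$

For one block, we have

$$(1-\pi_i^2)\frac{q_++q_-}2\le\sqrt{q_+q_-},\qquad\nabla\pi_i=\tfrac12(1-\pi_i^2)\nabla\log\frac{q_+}{q_-}.$$

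The density $\sqrt{q_+q_-}/B$ is centered Gaussian, with coordinate variances at most $2\sigma^2$. With (9), it follows that

$$\mathbb E_0(1-\pi_i^2)\le B\le C\sigma^2/s^2,\qquad\mathbb E_0|\nabla\pi_i|^2\le\frac{BH}{2\sigma^2}\le C/s^2.$$

Independence of the blocks and (7) now give

$$\mathbb E_0\Delta^2\le\frac{C\delta^2\sigma^2}{s^2},\qquad\mathbb E_0|\nabla\Delta|^2\le\frac{C\delta^2}{s^2},\qquad\mathbb E_0|\nabla G|^2\le\frac{Cm\delta^2}{s^2}.$$

For the last bound, $|\nabla G|^2=4\sum_i(A\pi)_i^2|\nabla\pi_i|^2$, and the conditional second moment of $(A\pi)_i$ given block $i$ is at most $\sum_jA_{ij}^2$. We also have $\Delta^2\le Cm\delta^2$, $|\nabla\chi|\le\sigma^{-2}$, and $\mathbb E_0\chi^2\le2\sigma^{-2}$.

Differentiating the two logarithms gives

$$\sigma^{-2}|\widehat D_\sigma-D_\sigma|\le C\big(|\nabla\chi||\Delta|+|\chi||\nabla\Delta|+|\chi||\Delta||\nabla G|\big).$$

Since $p_\sigma\le\frac32p_\sigma^0$, we conclude that

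$$\sigma^{-2}\,\mathbb E_{P_\sigma}|\widehat D_\sigma-D_\sigma|^2\le C\frac{\delta^2}{s^2}(1+m^2\delta^2)\le\varepsilon^2$$

when $c_0$ is small. Thus Assumption 1 holds whenever (7) does.

**Information in the replies.** Define the replies by (8) for every $A$, returning zero where the formula is undefined. Then $T$ evaluations can be simulated by $T$ adaptive products with $A$. We may take the multiplied vectors to be orthonormal.

By orthogonal invariance, each product reveals one row of the remaining Gaussian matrix and is independent of the complementary block. By induction, given the transcript and the randomness of the algorithm, the trace is a known number plus a centered Gaussian with variance $2(m-T)\delta^2/m=\delta^2$.

Any estimate is therefore within $\delta/4$ of $\operatorname{tr}A$ with probability at most $1/5$. With probability at least $0.79$, both (7) holds and the error exceeds $\delta/4$. Some matrix satisfying (7) consequently gives root mean squared error at least $c\delta$. Together with (6), this proves (4). ∎

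### C.6 Auxiliary lemmas for Theorem 3

Scale so that $\lambda_1=1$. Put $\ell=\log(d/\varepsilon)$ and $R=K_0\sqrt{d+\ell}$, where $K_0$ is a large absolute constant. Call a quantity *negligible* if it is bounded by $R^Ce^{-cR^2}$, with $C$ and $c$ independent of $K_0$. For large $K_0$, each negligible quantity below is at most $\varepsilon^2/2$.

**Truncation.** Let $P'$ be $P$ conditioned on $|Y|\le R$, with mean $\mu'$ and denoiser $D'$. Sub-Gaussian tails give $P'\le2P$ and $\operatorname{Cov}(P')\preceq2I_d$, and $|\mu'-\mu|$ is negligible. Moreover,

$$(D_\sigma-D'_\sigma)(y)=\mathbb E\big[\{Y-D'_\sigma(y)\}1\{|Y|>R\}\mid Y+\sigma\zeta=y\big]$$

has negligible squared norm in $L^2(P_\sigma)$, uniformly in $\sigma$.

From now on, $Y\sim P'$. Let $\theta_t=tY+B_t$, where $B$ is an independent Brownian motion, and define

$$a(t,\theta)=\nabla_\theta\log\mathbb E\,e^{\langle\theta,Y\rangle-t|Y|^2/2}.$$

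For $t>0$, this equals $D'_{1/\sqrt t}(\theta/t)$. Let $\widehat a(t,\theta)$ be the projection of $\widehat D_{1/\sqrt t}(\theta/t)$ onto the ball of radius $R$, and put $\widehat a=0$ for $t\le0$. The preceding estimates give

$$\mathbb E|(\widehat a-a)(t,\theta_t)|^2\le8\varepsilon^2/t,\qquad0<t\le2.\tag{10}$$

**Properties of the exact denoiser.** The process $\theta$ is the stochastic localization of Eldan (2013). It satisfies $d\theta_t=a(t,\theta_t)\,dt+dW_t$ for a Brownian motion $W$ (see Klartag and Lehec, 2025, Proposition 2.5).

The expectation in the definition of $a$ solves the backward heat equation. Hence

$$\partial_ta+\tfrac12\Delta a+(\nabla a)a=0,\tag{11}$$

where $\Delta$ is now the Laplacian in $\theta$ and $\nabla a$ is the symmetric posterior covariance matrix. Thus $a(t,\theta_t)$ is a martingale with mean $\mu'$. For each unit vector $e$, Itô's isometry gives

$$\int_0^1\mathbb E|\nabla a(t,\theta_t)e|^2\,dt=\operatorname{Var}\langle e,a(1,\theta_1)\rangle\le2.\tag{12}$$

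A complex perturbation of a real point $(t,\theta)$, of norm at most $1/(4R^2)$, changes the exponent by at most $3/8$. The normalizing expectation then changes by a factor within $1/2$ of one. Consequently, $a$ is holomorphic and bounded by $3R$ on this ball. By Cauchy's estimates, its first and second derivatives are bounded by $R^C$ on the ball of half the radius.

**Smoothing.** Let $\eta=R^{-4}$, and let $k$ be the smallest even integer with $k\ge R^2$. Put $r_j=\eta u_j$ and $h_j=\eta r_j^2$. Let $\xi=(\xi_0,\dots,\xi_d)$ have independent coordinates with density $\omega(u)=\frac{35}{32}(1-u^2)_+^3$. For $v=(t,\theta)$, define

$$v(r)=v+(r^2,r\zeta)+\eta r^2\xi,\qquad F(v)=\sum_jw_j\,\mathbb E_{\zeta,\xi}\,\widehat a(v(r_j)).$$

The density $\omega$ is twice continuously differentiable and compactly supported. Hence $F$ has bounded continuous derivatives through order two.

**Lemma 2.** *Fix $t\in[0,1]$, $0<|r|\le\eta$, and $\xi\in[-1,1]^{d+1}$. Let $v=(t,\theta_t)$, and let $t'$ be the time coordinate of $v(r)$. Then $\mathbb E|(\widehat a-a)(v(r))|^2\le20\varepsilon^2/t'$.*

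*Proof.* Put $t_0=t+r^2$. Then $t'=(1+\kappa)t_0$ with $|\kappa|\le\eta$, and $t'\le2$.

Given $Y$, the spatial coordinate of $v(r)$ is Gaussian with covariance $t_0I_d$, whereas $\theta_{t'}$ is Gaussian with covariance $t'I_d$. Their means differ by $\sqrt{t_0}\,h$, where $|h|\le3\eta R$. In terms of the standardized variable $g$ of the first Gaussian, the log density ratio is

$$\frac d2\log(1+\kappa)-\frac{|g|^2}2+\frac{|g+h|^2}{2(1+\kappa)}.$$

On $|g|\le R$, this is at most $C\eta R^2\le\log2$. The complementary event has negligible probability, and $|\widehat a-a|\le2R$. The claim follows from (10). ∎

**Lemma 3.** *Let $\partial$ be one of $\mathrm{id}$, $\partial_t$, $\partial_i$, and $\partial_i^2$, where $1\le i\le d$. There is a random vector $V_\partial(v)$, computed from at most $k(k+1)$ evaluations, such that $\mathbb EV_\partial(v)=\partial F(v)$. For every $t\in[0,1]$,*

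$$\|V_\partial(t,\theta_t)-\partial a(t,\theta_t)\|_2\le R^C\varepsilon.$$

*Moreover, $\|V_{\rm id}(1,\theta_1)-a(1,\theta_1)\|_2\le C\varepsilon\log k$.*

*Proof.* Put $V_{\rm id}(v)=\sum_jw_j\widehat a(v(r_j))$.

Now consider a derivative of order $n\in\{1,2\}$ in coordinate $i\in\{0,\dots,d\}$, where coordinate $0$ is time. For a function $g$ on $[-1,1]$, let $\Pi g$ be its polynomial interpolant at $u_1,\dots,u_k$. Draw an independent uniform $U\in[-1,1]$, and define

$$Jg=(\Pi g)^{(n)}(\xi_i)+2(-1)^n\omega^{(n)}(U)\,(g-\Pi g)(U).$$

This rule has three properties.

1. For every bounded measurable $g$, integration by parts gives $\mathbb EJg=(-1)^n\int\omega^{(n)}g$.
2. For a polynomial $g$ of degree less than $k$, $Jg=g^{(n)}(\xi_i)$.
3. The rule combines $k+1$ values of $g$, with absolute coefficients summing to at most $Ck^5$. This follows from Markov's inequality $\|f'\|_\infty\le k^2\|f\|_\infty$ for polynomials of degree less than $k$, together with $\|\Pi g\|_\infty\le k\max_j|g(u_j)|$.

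Let $g_j(u)$ be the value of $\widehat a(v(r_j))$ when $\xi_i$ is replaced by $u$. This function does not depend on $\xi_i$ or $U$. Define

$$V_\partial(v)=\sum_jw_jh_j^{-n}Jg_j.$$

Property 1 and differentiation of the convolution give $\mathbb EV_\partial(v)=\partial F(v)$.

The construction is linear in $\widehat a$, so we treat $\widehat a-a$ and $a$ separately. The first part combines at most $R^C$ values with coefficients bounded by $R^C$. Conditionally on $(\xi,U)$, Lemma 2 applies to each value, with $t'\ge\eta^2/(2k^2)$. This part therefore has $L^2$ norm at most $R^C\varepsilon$.

For the second part, suppose that $|\zeta|\le R$. For complex $|r|\le2\eta$ and complex $|\xi_i|\le2$, the point $v(r)$ is within $1/(8R^2)$ of $v$. Thus each $g_j$, now formed from $a$, is holomorphic and bounded by $3R$ on $|u|\le2$. Apply properties 2 and 3 to its Taylor polynomial of degree $k-1$ and to the remainder. This gives

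$$|h_j^{-n}Jg_j-\partial a(v(r_j))|\le R^C2^{-k}.$$

Lemma 1, applied to $z\mapsto\partial a(v(\eta z))$ with $\rho=2$, gives

$$\Big|\sum_jw_j\,\partial a(v(r_j))-\partial a(v)\Big|\le R^C2^{-k}.$$

Both errors are negligible. On the event $|\zeta|>R$, which has negligible probability, all these quantities are bounded by $R^C$.

The same argument applies to $V_{\rm id}$ without the rule $J$. At $t=1$, we have $t'\ge1$ and $\sum_j|w_j|\le2+\log k$, which gives the last claim. ∎

**Lemma 4.** *For an integer $N\ge2$, let $\widehat\theta$ start at zero, be driven by a Brownian motion, and have drift $\widehat a(n/N,\widehat\theta_{n/N})$ on $[n/N,(n+1)/N)$. On $[0,1]$, the total variation distance between the laws of $\widehat\theta$ and $\theta$ is at most $C(\varepsilon\sqrt{\log N}+R/\sqrt N)$.*

*Proof.* Both drifts are bounded. By Girsanov's theorem, the Kullback–Leibler divergence is half the integrated mean squared difference of the drifts along $\theta$. The squared martingale increments of $a(t,\theta_t)$ over the grid have total expectation at most $R^2$. Using (10), and treating the first interval separately, we bound the divergence by

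$$\frac{2R^2}N+8\varepsilon^2\sum_{n=1}^{N-1}\frac1n.$$

Pinsker's inequality gives the claim. ∎

### C.7 Proof of Theorem 3

**An identity for the mean.** Itô's formula gives

$$\mathbb EF(1,\theta_1)=F(0,0)+\int_0^1\mathbb E\{\partial_tF+\tfrac12\Delta F+(\nabla F)a\}(t,\theta_t)\,dt.\tag{13}$$

By Lemma 3, the left side differs from $\mu'$ by at most $C\varepsilon\log k\le C\varepsilon\ell$.

Define

$$V=V_{\partial_t}+\frac12\sum_{i=1}^dV_{\partial_i^2}+\sum_{i=1}^d\widehat a_iV_{\partial_i}.$$

Its conditional mean is the integrand in (13), with $a$ replaced by $\widehat a$. By (10) and the bound $|\widehat a-a|\le2R$,

$$\int_0^1\mathbb E|(\widehat a-a)(t,\theta_t)|^2dt\le\int_0^1\min\{8\varepsilon^2/t,4R^2\}\,dt\le C\varepsilon^2\ell.\tag{14}$$

Lemma 3 and Jensen's inequality show that $\nabla F-\nabla a$ has $L^2$ norm at most $R^C\varepsilon$ at $(t,\theta_t)$. Cauchy–Schwarz, (12), and (14) therefore give

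$$\Big|\int_0^1\mathbb E\{(\nabla F)(\widehat a-a)\}(t,\theta_t)\,dt\Big|\le C\varepsilon\sqrt\ell+R^C\varepsilon^2.$$

Let $\tau$ be an independent uniform time in $[0,1]$. We have shown that

$$|F(0,0)+\mathbb EV(\tau,\theta_\tau)-\mu'|\le C\varepsilon\ell+R^C\varepsilon^2.\tag{15}$$

**Estimating the two terms.** By (11) and Lemma 3, $V$ equals $(\nabla a)(\widehat a-a)$ up to an $L^2$ error of $R^C\varepsilon$. Since $\|\nabla a\|_{\rm op}\le R^2$, (14) shows that there is a known $Q=R^C\ge2$ with

$$\|V(\tau,\theta_\tau)\|_2\le Q\varepsilon,\qquad\|V_{\rm id}(0,0)-F(0,0)\|_2\le Q\varepsilon.$$

An average of $\lceil Q^2\rceil$ independent copies of $V_{\rm id}(0,0)$ estimates $F(0,0)$ with error at most $\varepsilon$.

For the other term, project $V$ onto the ball of radius $Q^2\varepsilon$. This changes its expectation by at most $\mathbb E|V|^2/(Q^2\varepsilon)\le\varepsilon$.

Next replace $\theta$ by the process of Lemma 4, with $N=\lceil R^2Q^4\rceil$. The expectation of the projected variable changes by at most

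$$CQ^2\varepsilon\big(\varepsilon\sqrt{\log N}+R/\sqrt N\big)\le C\varepsilon+R^C\varepsilon^2.$$

An average of $\lceil Q^4\rceil$ independent copies has standard deviation at most $\varepsilon$.

Add the two averages. By (15), the resulting estimator uses at most $R^C$ evaluations and satisfies

$$\|\widehat\mu-\mu\|_2\le C\varepsilon\ell+R^{C_1}\varepsilon^2$$

for an absolute constant $C_1$. This gives the required error when $\varepsilon\le R^{-C_1}$.

**The remaining case.** If $\varepsilon>R^{-C_1}$, then $1/\varepsilon$ is itself polynomial in $R$, and we use sampling. Apply Lemma 4 with $N=\lceil R^2/\varepsilon^2\rceil$. The total variation error is at most $C\varepsilon\sqrt\ell$.

Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^d$ points. For $e\in\mathcal N$, let $f_e(\theta)$ be $\langle e,\theta\rangle$ truncated to $[-C\sqrt\ell,C\sqrt\ell]$. Sub-Gaussian tails give $|\mathbb Ef_e(\theta_1)-\langle e,\mu'\rangle|\le\varepsilon$. Replacing $\theta_1$ by $\widehat\theta_1$ adds an error of at most $C\varepsilon\ell$.

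Generate $\lceil C\ell(d+\ell)/\varepsilon^2\rceil$ copies of $\widehat\theta_1$, and let $\widehat f_e$ be the empirical mean of $f_e$. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon^2$,

$$\max_{e\in\mathcal N}|\widehat f_e-\langle e,\mu'\rangle|\le C\varepsilon\ell.$$

Choose $\widehat\mu$ in the ball of radius $2$ to minimize $\max_{e\in\mathcal N}|\widehat f_e-\langle e,\widehat\mu\rangle|$. This ball contains $\mu'$. On the event above, the net property gives $|\widehat\mu-\mu'|\le C\varepsilon\ell$. On its complement, the error is at most $4$. Thus $\|\widehat\mu-\mu\|_2\le C\varepsilon\ell$, again with at most $R^C$ evaluations.

Finally, $R^C\le\{2d\log(1/\varepsilon)\}^{C'}$ for an absolute constant $C'$. ∎

### C.8 Proof of Corollary 2

Here $\lambda_1=1$ and $\|\Sigma\|_F^{1/2}=d^{1/4}$. The first row follows from Theorem 1, and the last row follows from (3).

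In the middle row, Theorem 3 gives the upper bound, because $C\log(d/\varepsilon)\le d^\alpha$ and $2b\log d\le d$ for large $d$. By (4), error $\varepsilon d^\alpha$ requires

$$T\ge c\min\{d^{1-4\alpha},d^{\,b-\alpha}\}=c\,d^{1-4\alpha}.\qquad∎$$
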